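# Learning the Equilibrium of a Contracting System from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A contraction driven by Gaussian noise forgets its past geometrically fast, whichever norm it contracts. We ask how long such a system must be observed before its equilibrium can be located, and find that the norm decides the answer. To each norm on $\mathbb R^d$ we attach an effective dimension $D\in[d,\infty]$, which is finite exactly when the squared norm has a Lipschitz gradient. For contraction factor $1-\varepsilon$, the required trajectory length is polynomial in $1/\varepsilon$ if and only if $D<\infty$. For smooth, positively curved norms, the minimax length for accuracy $\delta$ is $\varepsilon^{-(D+d+3)/2}\delta^{-(d+2)}$, up to a logarithm. For the $\ell^1$ and $\ell^\infty$ norms it is $\exp(\Theta(1/\varepsilon))$, already in the plane. We also show that nonparametric estimation of the dynamics near the equilibrium, from $T$ transitions, has effective sample size $T\varepsilon^{D/2}$.

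## 1 Introduction

Let a learner observe the system

$$x_{t+1}=f_\star(x_t)+w_t,\qquad t=0,\dots,T-1,\tag{1}$$

where the unknown map $f_\star$ is an $L$-contraction in some norm $\|\cdot\|$. Ziemann, Sandberg and Matni (2022) bound the error of the least squares estimator (LSE) on a fresh trajectory of the same system, which they call counterfactual. For contractions of a bounded state space, their bound is polynomial in $1/(1-L)$. The norm is arbitrary and enters only through a multiplicative constant.

The fresh trajectory has the same law as the observed one. A contraction also has a simpler counterfactual: without noise, every trajectory converges to the unique equilibrium. This is the natural operating point for a regulator, so we ask:

> *How long does a contracting trajectory take to reveal its equilibrium, and the dynamics around it?*

Since all norms on $\mathbb R^d$ are equivalent, one might expect the norm to contribute only a constant here too. The planar map $f(x)=L\|x\|_\infty\cdot(1,1)$ suggests otherwise. At every step it keeps the larger of two noise coordinates, and these gains accumulate. The state settles at distance of order $(1-L)^{-1}$ from the equilibrium, with fluctuations of order only $(1-L)^{-1/2}$. The process mixes quickly, yet almost never visits the point to which its noiseless version converges. We determine the size of this effect and its statistical cost.

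**Problem Formulation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, and write $L=1-\varepsilon$. Let $\mathbb F_\varepsilon$ be the set of maps $f:\mathbb R^d\to\mathbb R^d$ with $\|f(x)-f(y)\|\le L\|x-y\|$, and let $z_f$ be the fixed point of $f$. The noise is i.i.d. standard Gaussian. Any known nonsingular covariance reduces to this case by a linear change of variables, which changes the norm.

For $f\in\mathbb F_\varepsilon$, the chain (1) has a unique invariant law $\nu_f$, and all its moments are finite (see Diaconis and Freedman, 1999). The learner knows the norm and $\varepsilon$, and observes a stationary trajectory $(x_0,\dots,x_T)$, whose law is $\mathbf P_f$. Our main object is

$$T_\star(\varepsilon,\delta)=\min\Big\{T\ge1:\ \exists\,\hat z\ \ \forall f\in\mathbb F_\varepsilon,\ \ \mathbf P_f\big(\|\hat z-z_f\|\le\delta\big)\ge\tfrac34\Big\}.$$

### 1.1 Contributions

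We introduce an effective dimension $D$ of the norm. Informally, Theorem 1 says that

$$\text{trajectory length}\ \approx\ \Big(\frac1{\text{stability margin}}\Big)^{(D+d+3)/2}\Big(\frac1{\text{accuracy}}\Big)^{d+2},$$

and that no polynomial suffices when $D=\infty$. For $\|x\|^2=x^\top Px$ one has $D=\operatorname{tr}P/\lambda_{\min}(P)$. The conditioning of a Lyapunov function therefore appears as an exponent.

Theorem 2 treats arbitrary norms. It gives $\log T_\star(\varepsilon,1)\asymp\varepsilon^{-(2-p)/p}$ for $\ell^p$ with $1\le p<2$, and $\log T_\star(\varepsilon,1)\asymp1/\varepsilon$ whenever the unit sphere has a corner. Theorem 3 gives the minimax rate for learning the dynamics near the equilibrium in terms of metric entropy. All three results rest on two-sided bounds for the least mass that $\nu_f$ can place near $z_f$.

### 1.2 Further Related Work

The bounds of Ziemann, Sandberg and Matni (2022) were sharpened by Ziemann and Tu (2022) and Ziemann, Tu, Pappas and Matni (2024), who move mixing into lower order terms. Kachaiev, Villa and Rosasco (2026) study one-step prediction for uniformly ergodic systems. These works measure error under the law of the training covariates. The survey of Tsiamis et al. (2023) names this restriction as an obstacle for control. Corollary 1 quantifies what such guarantees imply about the equilibrium.

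The closest hardness result is due to Jain et al. (2021). They show that recovering the parameters of ReLU dynamics can take time exponential in the dimension, because the informative region is rarely visited. Our lower bounds share that logic. They hold in fixed dimension, concern the stability margin, and come with matching upper bounds.

When the learner chooses where to evaluate the noisy map, fixed points can be found with polynomially many samples in any finite-dimensional norm (Mou et al., 2022; Diakonikolas, 2026). Theorem 2 thus separates passive from active observation exponentially.

That noise displaces nonsmooth contractive iterations is well known, as maximization bias in Q-learning (Thrun and Schwartz, 1993) and as the stationary bias of stochastic approximation (Zhang et al., 2024). In continuous time, Pham, Mallein and Slotine (2019) bound containment probabilities of contracting systems by those of an Ornstein–Uhlenbeck process. This anticipates the Euclidean case of Proposition 1. Our $D$ is an analogue, for norms, of the effective dimension of an elliptic operator (Meyers and Serrin, 1960), and our drift computations follow the method of Lamperti (1960). We know of no earlier analysis of how the norm affects $T_\star$.

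### 1.3 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $N(x)=\|x\|$, and $B(z,r)$ for closed $\|\cdot\|$-balls. A unit vector satisfies $\|e\|=1$. Let $m,M$ be the best constants in $m|x|\le\|x\|\le M|x|$, so that $m\le|\nabla N|\le M$ almost everywhere. The vector $w$ is standard Gaussian and independent of everything else.

Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the norm unless otherwise indicated. Throughout, $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/8$ depends only on the norm.

**Effective dimension.** Since $N^2$ is convex, its Laplacian is a nonnegative measure. Define

$$D=\inf\big\{s:\ \Delta(N^2)\le2s\,|\nabla N|^2\text{ as measures on }\mathbb R^d\big\}.$$

A positive semidefinite Hessian is bounded exactly when its trace is. Hence $D<\infty$ if and only if $\nabla(N^2)$ is Lipschitz, and then

$$\|x+y\|^2\le\|x\|^2+\langle\nabla (N^2)(x),y\rangle+C|y|^2.\tag{2}$$

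If $D\le s<\infty$ and $V'(r)=r^{1-s}$, then away from the origin

$$\Delta(V\circ N)=N^{-s}\big(\tfrac12\Delta(N^2)-s|\nabla N|^2\big)\le0.\tag{3}$$

It follows that $D\ge d$, with equality only for multiples of $|\cdot|$. Indeed, suppose $D\le d$ and take $s=d$. Then $V(\|x\|)-V(m|x|)$ is nonnegative and superharmonic on $\mathbb R^d\setminus\{0\}$ and has a zero, so it vanishes identically.

Call the norm **regular** if $D<\infty$ and there is a unit vector $e$ such that $N$ is $C^3$ near $e$, $\nabla^2N(e)$ has rank $d-1$, and $\Delta(N^2)(e)=2D|\nabla N(e)|^2$. Every norm whose unit sphere is $C^3$ with positive curvature is regular.

**Noise-induced drift.** For $r\ge0$ put

$$b_e(r)=\mathbf E\|re+w\|-r,\qquad b(r)=\max_{\|e\|=1}b_e(r).$$

The function $r\mapsto\mathbf E\|re+w\|$ is even, convex, $1$-Lipschitz and at least $|r|$. So $b_e$ and $b$ are continuous, nonnegative and nonincreasing, while $r+b(r)$ is nondecreasing. Define $R$ and $J$ by

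$$b(R)=\varepsilon R,\qquad J=\int_0^Rb(r)\,dr.$$

At radius $R$, the outward push of the noise balances the contraction. We have

$$\varepsilon^{-1/2}\lesssim R\lesssim\varepsilon^{-1},\qquad \varepsilon R^2\le J\lesssim\varepsilon^{-1}.\tag{4}$$

For the first inequality, choose a unit vector with $m|e|=1$. Since $d\ge2$, Jensen's inequality gives $(1+\varepsilon)R\ge m\,\mathbf E|Re+w|\ge\sqrt{R^2+c}$. The others follow from the monotonicity of $b$.

## 2 Results

**Theorem 1.** *Let $0<\delta\le1$.*

*(a) If $D<\infty$, then*
$$T_\star(\varepsilon,\delta)\lesssim\varepsilon^{-(D+d+3)/2}\,\delta^{-(d+2)}\log\frac1{\varepsilon\delta}.$$

*(b) If the norm is regular, then*
$$T_\star(\varepsilon,\delta)\gtrsim\varepsilon^{-(D+d+3)/2}\,\delta^{-(d+2)}.$$

*(c) If $D=\infty$, then $\varepsilon^sT_\star(\varepsilon,1)\to\infty$ as $\varepsilon\to0$, for every $s$.*

*In particular, $T_\star(\varepsilon,1)$ is polynomially bounded in $1/\varepsilon$ if and only if $\|\cdot\|^2$ has a Lipschitz gradient.*

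The next theorem measures the growth in case (c).

**Theorem 2 (Arbitrary Norms).** *For every norm and every $f\in\mathbb F_\varepsilon$, we have $\mathbf E\|x_0-z_f\|\lesssim R$. Moreover, for $0<\delta\le1$,*

$$T_\star(\varepsilon,R/20)\gtrsim\varepsilon^2\exp(c\,\varepsilon R^2),\qquad T_\star(\varepsilon,\delta)\lesssim(\varepsilon\delta)^{-d-4}\exp(CJ).$$

For $\ell^\infty$, the quantities $R$, $\varepsilon R^2$ and $J$ are all of order $1/\varepsilon$. For an exponentially long time, then, no estimator improves in the worst case on the guess $\hat z=x_0$ by more than a constant factor.

We next estimate the dynamics, with the test point placed near the equilibrium. Let $\zeta$ be uniform on $B(z_{f_\star},1)$ and independent of the data. Write $\mathcal N(\mathbb F,\eta)$ for the covering number of $\mathbb F$, with centers in $\mathbb F$, in the metric $\sup_x|f(x)-g(x)|$.

**Theorem 3 (Nonparametric Rates at the Equilibrium).** *Let $D<\infty$ and $p_0,q>0$, and suppose $T\varepsilon^{D/2}\ge\varepsilon^{-3}$. Let $\mathbb F\subset\mathbb F_\varepsilon$ satisfy $\log\mathcal N(\mathbb F,\eta)\le p_0\eta^{-q}$ for all $\eta>0$. Then there is an estimator with*

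$$\sup_{f_\star\in\mathbb F}\mathbf E|\hat f(\zeta)-f_\star(\zeta)|\lesssim\big(T\varepsilon^{D/2}\big)^{-1/(2+q)}.$$

*If the norm is regular and $q\le d$, there is such a class, depending on $T$ and $\varepsilon$, on which every estimator satisfies the reverse inequality. The constants also depend on $p_0$ and $q$.*

The estimator is least squares over a finite net, computed separately on each cell of a fixed grid. It does not need to know the equilibrium.

### 2.1 Conditions for Coverage: Smoothness of the Norm

The quantity behind these theorems is $\pi_f=\nu_f(B(z_f,1))$, the fraction of time spent near the equilibrium.

**Proposition 1 (Smoothness Implies Coverage).** *Let $f\in\mathbb F_\varepsilon$.*

*(a) If $D<\infty$, then $\pi_f\gtrsim\varepsilon^{D/2}$.*

*(b) For every norm, $\mathbf E\|x_0-z_f\|^2\lesssim R^2$ and $\pi_f\gtrsim\varepsilon\exp(-CJ)$.*

The converse uses a map that folds space onto a ray. For a unit vector $e$, set

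$$f_0(x)=\lambda\|x\|e,\qquad\lambda=1-2\varepsilon.$$

This is a contraction by the triangle inequality, and its equilibrium is $0$.

**Proposition 2 (Folding Limits Coverage).**

*(a) For each $s\in[2,D)$ there is $e$ such that $\pi_{f_0}\le C_s\varepsilon^{s/2}$.*

*(b) If the norm is regular and $e$ is as in the definition of regularity, then $\pi_{f_0}\lesssim\varepsilon^{D/2}$.*

*(c) If $b_e(R)=b(R)$, then $\nu_{f_0}\{x:\lambda\|x\|\le R/8\}\le\exp(-c\,\varepsilon R^2)$.*

These bounds also determine what a small error on a fresh trajectory says about the equilibrium. In the following statement, $g$ may be the LSE over any subclass of $\mathbb F_\varepsilon$.

**Corollary 1.** *If $D<\infty$, then for all $f,g\in\mathbb F_\varepsilon$,*

$$\min\{1,\|z_g-z_f\|\}^{d+1}\lesssim\varepsilon^{-(D+d+1)/2}\int|g-f|\,d\nu_f.$$

*For regular norms this is attained, up to a constant, at every distance in $(0,1]$. For every norm there are $f,g\in\mathbb F_\varepsilon$ with $\|z_g-z_f\|=R/8$ and $\int|g-f|\,d\nu_f\lesssim\exp(-c\,\varepsilon R^2)$.*

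### 2.2 Summary

The contraction factor controls how quickly the trajectory samples its invariant law. The smoothness of the norm controls whether that law covers the equilibrium. For regular norms, the worst-case coverage has the order it would have for the linear system $x\mapsto Lx$ in dimension $D$.

## 3 Proof Strategy for Theorem 1

We first reduce all local questions about $\nu_f$ to the number $\pi_f$. Let $P_f$ denote the transition kernel of (1).

**Lemma 1.** *Let $f\in\mathbb F_\varepsilon$ and $x\sim\nu_f$.*

*(a) For each $c_1>0$, $\mathbf E\exp(-c_1\|f(x)-z_f\|^2)\le C(c_1)\pi_f$. On $B(z_f,4)$, the density of $\nu_f$ is $\asymp\pi_f$.*

*(b) $\mathbf E\|x-z_f\|\lesssim1/\varepsilon$, and $d_{TV}(P_f^k(y,\cdot),\nu_f)\lesssim L^k(\|y-z_f\|+1/\varepsilon)$ for $k\ge1$.*

### 3.1 Where Two Contractions Must Disagree

For $u\ne v$, define the spindle

$$\mathsf S_{uv}=\big\{x:\ \|x-u\|+\|x-v\|\le(1+\varepsilon/2)\|u-v\|\big\}.$$

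A point of the spindle cannot be pulled toward both ends. If $z_f=u$, $z_g=v$ and $x\in\mathsf S_{uv}$, then

$$\|f(x)-g(x)\|\ge\|u-v\|-L\|x-u\|-L\|x-v\|\ge\tfrac\varepsilon2\|u-v\|.\tag{5}$$

**Lemma 2.** *If $\|u-v\|\ge h>0$, then $\mathsf S_{uv}\cap B(u,h)$ has volume $\gtrsim(\varepsilon h)^d$. If $D<\infty$, its volume is $\gtrsim h^d\varepsilon^{(d-1)/2}$.*

Conversely, the equilibrium of the folding map can be moved by changing the map only on a slightly wider spindle.

**Lemma 3.** *For $h>0$, the map*
$$f_h(x)=\max\{\lambda\|x\|,\ h-L\|x-he\|\}\,e$$
*belongs to $\mathbb F_\varepsilon$ and has equilibrium $he$. It satisfies $\|f_h-f_0\|\le2\varepsilon h\,\mathbf 1_{\mathsf E_h}$, where $\mathsf E_h=\{x:\lambda(\|x\|+\|x-he\|)\le h\}$. For a regular norm and its vector $e$, the volume of $\mathsf E_h$ is $\lesssim h^d\varepsilon^{(d-1)/2}$.*

These lemmas explain the rate. Telling apart two equilibria at distance $\delta$ means detecting a signal of size $\varepsilon\delta$, which takes $(\varepsilon\delta)^{-2}$ visits to the spindle. In the worst case, visits have frequency $\varepsilon^{D/2}\cdot\delta^d\varepsilon^{(d-1)/2}$. The ratio is the length in Theorem 1. Appendix A proves the theorems and lemmas, and Appendix B proves the propositions.

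## 4 Applications of Theorems 1 and 2

The computations for these examples are in Appendix C.

**Example 1.** The norm $\|x\|=\sqrt{x^\top Px}$ is regular, with $D=\operatorname{tr}P/\lambda_{\min}(P)$. For the Euclidean norm, $T_\star$ has order $\varepsilon^{-d-3/2}\delta^{-d-2}$, up to a logarithm.

With noise covariance $\Sigma$, whitening gives $D=\operatorname{tr}(P\Sigma)/\lambda_{\min}(P\Sigma)$. For Euclidean contractions of the plane, the exponent of $1/\varepsilon$ is $7/2$ under isotropic noise. It is $53$ if the noise has ten times the standard deviation along one axis.

**Example 2.** For the $\ell^p$ norms, as $\varepsilon\to0$:

| Range of $p$ | $D$ | Order of $R$ | $T_\star(\varepsilon,1)$ |
|---|---|---|---|
| $1\le p<2$ | $\infty$ | $\varepsilon^{-1/p}$ | $\exp\big(\Theta(\varepsilon^{-(2-p)/p})\big)$ |
| $2\le p<\infty$ | $1+(p-1)(d-1)$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-(p(d-1)+5)/2}$, up to a logarithm |
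| $p=\infty$ | $\infty$ | $\varepsilon^{-1}$ | $\exp(\Theta(1/\varepsilon))$ |

**Example 3.** The last row holds for every norm that fails to be differentiable at some nonzero point. This includes all weighted $\ell^1$ and $\ell^\infty$ norms, which are the usual contraction norms for monotone systems and Bellman operators.

## 5 Discussion

An accurate model of a stable system, validated on fresh trajectories, can place the equilibrium far from the truth. The obstruction is information-theoretic: each lower bound in Theorems 1 and 2 uses only two hypotheses. Entropy conditions on the model class therefore cannot remove it. Removing it takes a smooth contraction norm, structure that permits extrapolation, or control inputs.

Our constants depend on the norm, and hence on $d$. The proofs use Gaussian noise, which meets the subgaussian assumption of Ziemann, Sandberg and Matni (2022) but not the bounded-state hypothesis of their Proposition 1. We have not decided whether the logarithm in Theorem 1(a) is necessary. The exact exponent of $T_\star$ for norms that are not regular but have $D<\infty$ remains open, as does the sharp rate for $1\ll\delta\ll R$.

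## Appendix A. Proofs of the Main Results

### A.1 Upper Bounds in Theorems 1 and 2

The bound on $\mathbf E\|x_0-z_f\|$ follows from Proposition 1(b). For the bounds on $T_\star$ we use pairwise tests, in the tradition of Birgé (1983).

Put $\Lambda=\log(1/(\varepsilon\delta))$. Let $G=c\varepsilon\delta\,\mathbb Z^d$, with $c$ so small that every point is within $\varepsilon\delta/40$ of $G$. Let $u_\star\in G$ be nearest to $z_f$. By Lemmas 1(a) and 2 and Proposition 1, every $v$ with $\|v-u_\star\|\ge\delta/2$ satisfies $\nu_f(\mathsf S_{u_\star v})\ge\mu$, where

$$\mu=c\,\varepsilon^{(D+d-1)/2}\delta^d\ \text{ for Theorem 1},\qquad\mu=c\,\varepsilon(\varepsilon\delta)^d\exp(-CJ)\ \text{ for Theorem 2}.$$

By (4), $\log(1/\mu)\lesssim1/(\varepsilon\delta)$ in both cases. For a large constant $K$, set

$$k=\lceil K(\varepsilon\delta)^{-2}\rceil,\qquad n=k\lceil\Lambda\rceil,\qquad j=\lceil K\Lambda/\mu\rceil,\qquad T=kj.$$

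Then $T\lesssim(\varepsilon\delta)^{-2}\Lambda/\mu$, so it suffices to give an estimator for this length.

**The estimator.** The candidates are the points of $G\cap B(x_0,C_0/\varepsilon)$. Consider each pair of candidates with $\|u-v\|\ge\delta/2$ whose spindle is visited at least $n$ times before time $T$. Let $t_1,\dots,t_n$ be the first visits, and put $\bar y=\frac1n\sum_ix_{t_i+1}$. Discard $u$ if

$$\|\bar y-u\|>\frac Ln\sum_{i=1}^n\|x_{t_i}-u\|+\frac{\varepsilon\delta}{10},$$

and apply the same rule to $v$. Return any candidate that is never discarded, or $x_0$ if there is none.

Each test discards at least one of its two points. Otherwise, adding the two inequalities would give $\|u-v\|\le(1-\varepsilon/2)\|u-v\|+\varepsilon\delta/5$, contradicting $\|u-v\|\ge\delta/2$.

**The point $u_\star$ survives.** By Lemma 1(b), we can fix $C_0$ so that $u_\star$ is a candidate with probability at least $0.9$. On that event all candidates lie in the deterministic set $G_\star=G\cap B(u_\star,2C_0/\varepsilon)$, and $\log|G_\star|\lesssim\Lambda$.

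We have $\|f(x)-u_\star\|\le L\|x-u_\star\|+\varepsilon\delta/20$. So a test discards $u_\star$ only if $\|\frac1n\sum_iw_{t_i}\|>\varepsilon\delta/20$. Whether $t$ is among the first $n$ visits is decided before $w_t$ is drawn. Hence each coordinate of the noise summed over these at most $n$ visits is $n$-subgaussian. The probability that some $v\in G_\star$ causes $u_\star$ to be discarded is at most $2d|G_\star|\exp(-cK\Lambda)$.

**All distant candidates are tested against $u_\star$.** We use blocking (Yu, 1994). Split the times $t<T$ into $k$ residue classes modulo $k$. By Lemma 1(b) and telescoping, the states in one class have a law within $CjL^k/\varepsilon$ of $\nu_f^{\otimes j}$ in total variation. Under the product law, a set of mass at least $\mu$ receives fewer than $j\mu/2$ points with probability at most $\exp(-j\mu/8)$. Also $j\mu/2\ge\lceil\Lambda\rceil$.

Thus every $\mathsf S_{u_\star v}$ with $v\in G_\star$ and $\|v-u_\star\|\ge\delta/2$ is visited at least $n$ times, except with probability at most

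$$k|G_\star|\exp(-K\Lambda/8)+CTL^k/\varepsilon.$$

Here $L^k\le\exp(-K/(\varepsilon\delta))$ and $\log(T/\varepsilon)\le2\log K+C/(\varepsilon\delta)$. For large $K$, the total failure probability is below $1/4$. Outside the failure events, $u_\star$ survives and all candidates at distance at least $\delta/2$ from it are discarded. So $\|\hat z-z_f\|\le\delta$. ∎

### A.2 Lower Bounds in Theorems 1 and 2, and Corollary 1

Let $f,g\in\mathbb F_\varepsilon$ with $\|z_f-z_g\|\le3+R$, and put $\kappa=\int|f-g|^2d\nu_f$. For $k_0=\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil$, we claim that

$$d_{TV}(\mathbf P_f,\mathbf P_g)\le\tfrac18+\tfrac12\sqrt{(T+k_0)\kappa}.\tag{6}$$

To see this, start both chains from $\nu_f$ and run them for $T+k_0$ steps. The relative entropy of the first path law with respect to the second is $(T+k_0)\kappa/2$. The last $T+1$ states of the first chain have law $\mathbf P_f$. By Lemma 1(b), those of the second have a law within $1/8$ of $\mathbf P_g$. Pinsker's inequality gives (6).

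If $\|z_f-z_g\|>2\delta$, a successful estimator forces $d_{TV}(\mathbf P_f,\mathbf P_g)\ge1/2$. Therefore

$$T_\star(\varepsilon,\delta)+k_0\ge\frac9{16\kappa}.$$

We apply this to $f=f_0$ and $g=f_h$. By Lemma 3, $\kappa\lesssim(\varepsilon h)^2\nu_{f_0}(\mathsf E_h)$.

*Theorem 1(b).* Take $h=3\delta$, so that $\mathsf E_h\subset B(0,4)$. Lemmas 1(a) and 3 and Proposition 2(b) give $\kappa\lesssim\varepsilon^{(D+d+3)/2}\delta^{d+2}$. For small $\varepsilon$, the term $k_0$ is negligible.

*Theorem 1(c).* Take $h=3$. For every $s\ge2$, Lemma 1(a) and Proposition 2(a) give a vector $e$ with $\kappa\le C_s\varepsilon^{s/2}$.

*Theorem 2.* Take $h=R/8$. Proposition 2(c) and $\varepsilon R\lesssim1$ give $\kappa\lesssim\exp(-c\varepsilon R^2)$. Now use $T_\star+k_0\lesssim\varepsilon^{-2}T_\star$.

*Corollary 1.* Put $h=\min\{1,\|z_f-z_g\|\}$ and integrate (5) over $\mathsf S_{z_fz_g}\cap B(z_f,h)$. By Lemmas 1(a) and 2 and Proposition 1(a), this set has mass $\gtrsim\varepsilon^{(D+d-1)/2}h^d$. That proves the inequality. The other two claims follow from $\int|f_h-f_0|\,d\nu_{f_0}\lesssim\varepsilon h\,\nu_{f_0}(\mathsf E_h)$ and the estimates just used. ∎

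### A.3 Proof of Theorem 3

Write $n=T\varepsilon^{D/2}$ and $f=f_\star$. By Proposition 1(a), $T\pi_f\gtrsim n$.

**Upper bound.** The entropy condition forces $\mathcal N(\mathbb F,\eta)=1$ for large $\eta$, so the diameter of $\mathbb F$ is at most a constant $\Gamma$. Put $\eta=n^{-1/(2+q)}$, and let $\mathbb G\subset\mathbb F$ be an $\eta$-net with $H=\log|\mathbb G|\lesssim n\eta^2$.

Partition $\mathbb R^d$ into congruent cubes of $\|\cdot\|$-diameter $1$. On a cube $Q$, let $\hat f$ agree with a minimizer $\hat g\in\mathbb G$ of $\sum_{t<T}\mathbf 1_Q(x_t)|x_{t+1}-g(x_t)|^2$. Boundedly many cubes meet $B(z_f,1)$. Fix one of them, and define

$$X_t(g)=\mathbf 1_Q(x_t)|(g-f)(x_t)|^2,\quad S(g)=\sum_{t<T}X_t(g),\quad W(g)=\sum_{t<T}\mathbf 1_Q(x_t)\langle w_t,(g-f)(x_t)\rangle.$$

We use the offset argument of Liang, Rakhlin and Sridharan (2015), in the martingale form of Ziemann, Sandberg and Matni (2022). Let $\bar g\in\mathbb G$ be within $\eta$ of $f$. Since $\hat g$ minimizes $S-2W$,

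$$S(\hat g)\le\max_{g\in\mathbb G}\{4W(g)-S(g)\}+2S(\bar g)-4W(\bar g).$$

For each $g$, the variable $\exp((4W(g)-S(g))/8)$ has mean one, so the maximum has mean at most $8H$. Also $\mathbf EW(\bar g)=0$ and $\nu_f(Q)\lesssim\pi_f$. Hence $\mathbf ES(\hat g)\lesssim H+T\pi_f\eta^2$.

Let $Z$ count the times $t\le T-2$ with $x_t\in B(z_f,1)$, and let $\mathbf E_t$ denote expectation given $x_0,\dots,x_t$. At each such time, $\mathbf E_tX_{t+1}(g)\ge c\int_Q|g-f|^2$. Since $0\le X_{t+1}\le\Gamma^2$,

$$\mathbf E_t\exp(-X_{t+1}/\Gamma^2)\le\exp\big(-\mathbf E_tX_{t+1}/(2\Gamma^2)\big).$$

Iterating and summing over $\mathbb G$ gives $\mathbf E\max_g\{\frac c2Z\int_Q|g-f|^2-S(g)\}\le\Gamma^2H$. Consequently,

$$\mathbf E\Big[Z\int_Q|\hat g-f|^2\Big]\lesssim H+T\pi_f\eta^2\lesssim T\pi_f\eta^2.\tag{7}$$

By Lemma 1(b), two visit indicators at lag $k$ have covariance at most $\pi_f\min\{1,CL^k/\varepsilon\}$. Thus $\operatorname{Var}Z\lesssim T\pi_f\varepsilon^{-1}\log(1/\varepsilon)$. Chebyshev's inequality and $n\ge\varepsilon^{-3}$ give

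$$\mathbf P(Z<T\pi_f/4)\lesssim\varepsilon^{-3/2}/n\le n^{-1/2}\le\eta.$$

On this event, bound the error by $\Gamma$. On its complement, use (7) and Cauchy–Schwarz. We obtain $\mathbf E\int_Q|\hat f-f|\lesssim\eta$, and summing over the cubes proves the bound.

**Lower bound.** Let $j=\lceil n^{q/(2+q)}\rceil$. Choose $j$ disjoint balls $B(u_i,\varrho)\subset B(\frac54e,\frac18)$ with $\varrho=cj^{-1/d}$. Put $\eta=c'j^{-1/q}$, with $c'$ small. For $\omega\in\{0,1\}^j$, define

$$f^\omega(x)=\max\Big\{\lambda\|x\|,\ 2\lambda+\eta\sum_i\omega_i\big(1-\|x-u_i\|/\varrho\big)_+\Big\}\,e.$$

Since $q\le d$, we have $\eta/\varrho\le1/2$, so $f^\omega\in\mathbb F_\varepsilon$. Its equilibrium is $2\lambda e$, and the $j$ balls lie in $B(2\lambda e,1)$. The class has $2^j$ elements and diameter $\lesssim\eta$, so it satisfies the entropy condition for small $c'$.

Anderson's inequality (1955) states that the standard Gaussian measure of a symmetric convex set is nonincreasing as the set is translated outward along a ray. So $\|re+w\|$ is stochastically increasing in $r\ge0$. By induction from a common starting point, $\|x_t\|$ is stochastically larger under $f^\omega$ than under $f_0$. Letting $t\to\infty$ and using Lemma 1 and Proposition 2(b),

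$$\pi_{f^\omega}\le\nu_{f^\omega}(B(0,3))\le\nu_{f_0}(B(0,3))\lesssim\varepsilon^{D/2}.$$

For vectors $\omega$ differing in one coordinate, Lemma 1(a) and $k_0\le T$ give $(T+k_0)\kappa\lesssim n\eta^2/j\le c'^2$. By (6), their laws are within $1/2$ in total variation if $c'$ is small.

We finish by Assouad's argument (Tsybakov, 2009). Under the uniform prior on $\omega$, every test of $\omega_i$ errs with probability at least $1/4$. Each ball therefore contributes $\gtrsim\eta\varrho^d$ to the risk. The total is $\gtrsim\eta\asymp n^{-1/(2+q)}$. ∎

### A.4 Proofs of Auxiliary Results

**Proof of Lemma 1.** Translate so that $z_f=0$. For any $a$, there is $v$ with $\|v\|\le2$ and $\|a+v\|=(\|a\|-2)_+$. Considering the event $\|w-v\|\le1$, we find a constant $c_0>0$ with

$$\mathbf P\big(\|a+w\|\le\max\{\|a\|-1,1\}\big)\ge c_0\quad\text{for all }a.\tag{8}$$

Now let $a=f(x)$, so that $\|a\|\le L\|x\|$ and $a+w\sim\nu_f$. For integers $i\ge1$,

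$$\mathbf P(\|x\|\le i)\ge c_0\mathbf P(\|a\|\le i+1)\ge c_0\mathbf P(\|x\|\le i+1).$$

Hence $\mathbf P(\|a\|\le i+1)\le c_0^{-i}\pi_f$, and summing over $i$ proves the first claim of (a). The density of $\nu_f$ at $y$ is $\mathbf E\gamma(y-a)$, where $\gamma$ is the standard Gaussian density. For $\|y\|\le4$ we have $\mathbf 1\{\|a\|\le1\}\lesssim\gamma(y-a)\lesssim\exp(-c\|a\|^2)$, which proves the second claim.

For (b), stationarity gives $\mathbf E\|x\|\le L\,\mathbf E\|x\|+\mathbf E\|w\|$. Drive the chains started at $y$ and at $x$ with the same noise for $k-1$ steps. Their next states are Gaussian with identity covariance, and the means are at distance at most $L^k\|y-x\|$. The total variation between these Gaussians is $\lesssim L^k\|y-x\|$. Averaging proves the claim. ∎

**Proof of Lemma 2.** The spindle contains $B(u,\varepsilon h/4)$, which gives the first bound. For the second, let $u=0$ and $v=le$, with $\|e\|=1$ and $l\ge h$. Take $x=te+y$ with $h/4\le t\le h/2$, $y\perp\nabla N(e)$ and $|y|\le c\sqrt\varepsilon\,h$. By (2),

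$$\|x\|+\|v-x\|\le\sqrt{t^2+C|y|^2}+\sqrt{(l-t)^2+C|y|^2}\le l+3C|y|^2/h\le(1+\varepsilon/2)l$$

for small $c$. These points lie in $B(0,h)$. Since $\langle e,\nabla N(e)\rangle=1$, they form a cylinder of height at least $h/(4M)$ and base radius $c\sqrt\varepsilon\,h$. ∎

**Proof of Lemma 3.** A maximum of $L$-Lipschitz functions is $L$-Lipschitz, and $f_h(he)=he$. We have

$$\|f_h(x)-f_0(x)\|\le\big(h-\lambda\|x\|-\lambda\|x-he\|\big)_+\le2\varepsilon h\,\mathbf 1_{\mathsf E_h}(x).$$

For the volume, scale to $h=1$. Write $x\in\mathsf E_1$ as $te+y$ with $y\perp\nabla N(e)$. Since $\langle\nabla N(e),\cdot\rangle\le\|\cdot\|$, we have $|t|\le\|x\|\le2$ and $\|e-x\|\ge1-t$. Therefore

$$\|2e+y\|-2\le\|x\|-t\le\lambda^{-1}-1\le3\varepsilon.$$

The left side is convex in $y$ and vanishes to first order at $0$. Its Hessian there is positive definite on $\nabla N(e)^\perp$, because the kernel of $\nabla^2N(e)$ is spanned by $e$. So it is at least $c\min\{|y|^2,|y|\}$, and $|y|\lesssim\sqrt\varepsilon$. ∎

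## Appendix B. Proofs Related to Stability and Coverage

### B.1 Proof of Proposition 1

Let $z_f=0$, $x\sim\nu_f$ and $a=f(x)$. For nondecreasing Lipschitz $V$, stationarity gives

$$\mathbf E\big[V(\|x\|)-V(L\|x\|)\big]\le\mathbf E\big[V(\|a+w\|)-V(\|a\|)\big].\tag{9}$$

We choose $V$ so that the right side is $\lesssim\pi_f$. If $\mathbf P(\|x\|\le2)\ge1/4$, then $\pi_f\gtrsim1$ by Lemma 1(a). When bounding $\pi_f$ we may therefore assume $\mathbf P(\|x\|\le2)<1/4$.

**(a)** Take $V(r)=\int_1^{\max\{r,1\}}u^{1-D}du$. The function $V\circ N$ is $M$-Lipschitz, and by (3) it is superharmonic on $\{N>1\}$. That region contains the open Euclidean ball about $a$ of radius $\varrho=(\|a\|-1)_+/M$. Condition on $a$ and $|w|$, and apply the mean value inequality when $|w|<\varrho$. This yields

$$\mathbf E\big[V(\|a+w\|)-V(\|a\|)\,\big|\,a\big]\le M\,\mathbf E\big[|w|\mathbf 1\{|w|\ge\varrho\}\,\big|\,a\big]\lesssim\exp(-c\|a\|^2).$$

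By Lemma 1(a), the right side of (9) is $\lesssim\pi_f$.

By (2) and stationarity, $\mathbf E\|x\|^2\le L^2\mathbf E\|x\|^2+C$. So for $K=C\varepsilon^{-1/2}$ we have $\mathbf P(2<\|x\|\le K)\ge1/4$. On this event, since $D\ge2$,

$$V(\|x\|)-V(L\|x\|)\ge\varepsilon\|x\|^{2-D}\ge\varepsilon K^{2-D}\asymp\varepsilon^{D/2}.$$

Inserting this in (9) proves (a).

**(b)** We first bound the second moment. The monotonicity properties of $b$ give

$$\mathbf E\big[\|a+w\|\,\big|\,a\big]-R\le(\|a\|-R)_++\varepsilon R\le L(\|x\|-R)_++\varepsilon R.$$

For centered $\xi$ and real $u$, we have $\mathbf E(u+\xi)_+^2\le u_+^2+\mathbf E\xi^2$. The conditional variance of $\|a+w\|$ is at most $\mathbf E\|w\|^2$. Put $U=\mathbf E(\|x\|-R)_+^2$. Stationarity and convexity of the square then give $U\le LU+\varepsilon R^2+C$. By (4), $\mathbf E\|x\|^2\lesssim R^2$.

Now take $V(0)=0$ and

$$V'(r)=\exp\Big(-\frac2{c_0}\int_0^rb(u)\,du\Big),$$

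with $c_0$ from (8). This $V$ is concave and $1$-Lipschitz. Condition on $a$ with $r=\|a\|\ge2$, and let $\xi=\|a+w\|-r$. Then $\mathbf E\xi\le b(r)$ and $\mathbf P(\xi\le-1)\ge c_0$. The gap $V(r)+V'(r)\xi-V(r+\xi)$ is nonnegative. When $\xi\le-1$, it is at least

$$\int_{r-1}^r\big(V'(u)-V'(r)\big)du\ge V'(r)\int_{r-1}^r\frac{2b(r)}{c_0}(r-u)\,du=\frac{V'(r)b(r)}{c_0}.$$

Hence $\mathbf EV(r+\xi)\le V(r)$. The right side of (9) is therefore at most $\mathbf E\|w\|\,\mathbf P(\|a\|<2)\lesssim\pi_f$.

For $K=CR$ we have $\mathbf P(2<\|x\|\le K)\ge1/4$, so the left side of (9) is at least $\varepsilon V'(K)/2$. Finally, $\int_0^Kb\le J+\varepsilon RK\lesssim J$ by (4). ∎

### B.2 Proof of Proposition 2

Under $f_0$, the variable $\rho_t=\lambda\|x_t\|$ is itself a Markov chain:

$$\rho_{t+1}=\lambda\|\rho_te+w_t\|.$$

Let $\rho$ have its stationary law.

**(c)** Put $\bar\rho=\mathbf E\rho$. By Jensen's inequality, $\bar\rho\ge\lambda(\bar\rho+b_e(\bar\rho))$. If $\bar\rho\le R$, then $b_e(\bar\rho)\ge\varepsilon R$, and hence $2\varepsilon\bar\rho\ge\lambda\varepsilon R$. In every case $\bar\rho\ge3R/8$.

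From a fixed start, $\rho_t$ is a Lipschitz function of $(w_0,\dots,w_{t-1})$, with Euclidean constant at most $M(1-\lambda^2)^{-1/2}\le M(2\varepsilon)^{-1/2}$. Gaussian concentration and $t\to\infty$ give $\mathbf P(\rho\le\bar\rho-u)\le\exp(-\varepsilon u^2/M^2)$. Take $u=R/4$.

**A drift inequality for (a) and (b).** Fix $s\ge2$, $\theta\in\{0,1\}$ and $A\ge1$. Below, constants may depend on $s$ and $e$. Define

$$Y_r=\|re+w\|^2-r^2,\qquad y=A^2+r^2,$$

and let $g$ on $[1,\infty)$ have derivative $g'(y)=y^{-s/2}\exp(-\theta y^{-1/4})$. Then

$$\tfrac13y^{-s/2}\le g'(y)\le y^{-s/2},\qquad\frac{g''(y)}{g'(y)}=-\frac{s-\frac\theta2y^{-1/4}}{2y},\qquad|g'''(y)|\le Cy^{-s/2-2}.$$

We have $|Y_r|\le\sqrt y\,(1+\|w\|)^2$. Every $y'$ between $y$ and $y+Y_r$ satisfies $\sqrt y\le\sqrt{y'}+\|w\|\le\sqrt{y'}(1+\|w\|)$. So the third order Taylor remainder of $g(y+Y_r)$ has expected absolute value at most $Cy^{-s/2-1/2}$. Thus

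$$\mathbf Eg(y+Y_r)-g(y)\ge g'(y)\Phi(r),\qquad\Phi(r)=\mathbf EY_r-\Big(s-\frac\theta2y^{-1/4}\Big)\frac{\mathbf EY_r^2}{4y}-\frac C{\sqrt y},$$

with $C$ independent of $A$.

Now substitute $r=\rho$. By stationarity, $y+Y_\rho$ has the law of $A^2+\rho^2/\lambda^2$. Therefore

$$\mathbf E\big[g'(y)\Phi(\rho)\big]\le\mathbf E\big[g(A^2+\rho^2/\lambda^2)-g(y)\big]\le C\varepsilon\,\mathbf Ey^{1-s/2}.\tag{10}$$

On any bounded interval $[0,r_0]$, the term $\mathbf EY_r\ge\operatorname{Var}\|re+w\|$ is bounded away from zero, and the other terms of $\Phi$ are $O(1/A)$. So $\Phi$ is bounded away from zero on $[0,r_0]$ once $A$ is large. It remains to examine large $r$.

**(a)** We first find $e$ such that

$$\liminf_{r\to\infty}\Big(\mathbf EY_r-s\,\frac{\mathbf EY_r^2}{4r^2}\Big)>0.\tag{11}$$

Let $\gamma_u$ be the centered Gaussian density with covariance $uI$. Homogeneity and the heat equation give

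$$\mathbf EY_r=\frac{r^2}2\int_0^{r^{-2}}\big(\gamma_u*\Delta(N^2)\big)(e)\,du.$$

Suppose the averages of the measure $\Delta(N^2)$ over Euclidean balls shrinking to $e$ converge to $\sigma(e)\in[0,\infty]$. A Gaussian is a mixture of uniform laws on centered balls, so Fatou's lemma gives $\liminf_r\mathbf EY_r\ge\sigma(e)/2$.

By the differentiation theorem for measures (Rudin, 1987, Chapter 7), $\sigma$ equals the density of the absolutely continuous part Lebesgue almost everywhere. It equals $+\infty$ almost everywhere for the singular part. By homogeneity, $\sigma$ is constant along rays and there is no atom at the origin. There are two cases.

- If $s<D<\infty$, some unit vector has $\sigma(e)>2s|\nabla N(e)|^2$. Dominated convergence gives $\mathbf EY_r^2/(4r^2)\to|\nabla N(e)|^2$, so (11) holds.
- If $D=\infty$, then $\sigma$ is unbounded. Since $\limsup_r\mathbf EY_r^2/(4r^2)\le\mathbf E\|w\|^2$ for every $e$, again (11) holds for a suitable $e$.

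Take $\theta=0$ and fix $A$ large. By (11) and $y\ge r^2$, we have $\Phi\ge c$ everywhere. Then (10) and Jensen's inequality give

$$\mathbf Ey^{-s/2}\le C\varepsilon\,\mathbf Ey^{1-s/2}\le C\varepsilon\big(\mathbf Ey^{-s/2}\big)^{1-2/s}.$$

Hence, for any $e$ satisfying (11),

$$\mathbf E(1+\rho^2)^{-s/2}\le C_s\varepsilon^{s/2}.\tag{12}$$

This proves (a), because $\pi_{f_0}\le\mathbf P(\rho\le1)$.

**(b)** Put $\beta=|\nabla N(e)|^2$. The second order Taylor expansion of $N^2$ at $e$ has error at most $C|v|^3$ at $e+v$. This holds for small $v$ by regularity, and for all other $v$ by quadratic growth. So for $r\ge1$,

$$\mathbf EY_r=D\beta+O(1/r),\qquad\mathbf EY_r^2=4\beta r^2+O(r).$$

In particular, (11) holds for every $s<D$. If $D>2$, apply (12) with some $s\in[\max\{2,D-2\},D)$, followed by Jensen's inequality, to get

$$\mathbf E(1+\rho^2)^{1-D/2}\lesssim\varepsilon^{D/2-1}.\tag{13}$$

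For $D=2$, (13) is trivial.

Now take $s=D$ and $\theta=1$. For $r\ge1$,

$$\Phi(r)\ge\beta D\frac{A^2}y+\frac\beta2y^{-1/4}\frac{r^2}y-\frac{C_1}r,$$

with $C_1$ independent of $A$. Let $r_0=\max\{1,2C_1/\beta\}$.

- For $r_0\le r\le A$, the first term is at least $\beta$, so $\Phi\ge\beta/2$.
- For $r\ge A$, the second term is at least $\beta r^{-1/2}/5$, so $\Phi\ge0$ if $A$ is large.

Together with the bound on $[0,r_0]$, this gives $\Phi\ge c\,\mathbf 1_{[0,A]}$ for a fixed large $A$. By (10) and (13), $\mathbf P(\rho\le A)\lesssim\varepsilon^{D/2}$. ∎

## Appendix C. Supporting Material for the Examples in Section 4

**Quadratic norms.** Here $\Delta(N^2)=2\operatorname{tr}P$ and $|\nabla N(x)|^2=x^\top P^2x/x^\top Px$. The minimum of the latter is $\lambda_{\min}(P)$.

**$\ell^p$ with $2\le p<\infty$.** On the unit sphere,

$$|\nabla N|^2=\sum_i|x_i|^{2p-2},\qquad\Delta N=(p-1)\Big(\sum_i|x_i|^{p-2}-|\nabla N|^2\Big),$$

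and $D=1+\max\Delta N/|\nabla N|^2$. Chebyshev's sum inequality gives $\sum_i|x_i|^{p-2}\sum_i|x_i|^p\le d\sum_i|x_i|^{2p-2}$, with equality on the diagonal. Thus $D=1+(p-1)(d-1)$. Near the diagonal $N$ is smooth, and on it the Hessian is a positive multiple of $I-\mathbf 1\mathbf 1^\top/d$. So the norm is regular. Inequality (2) gives $b(r)\lesssim1/r$, and with (4) this yields $R\asymp\varepsilon^{-1/2}$.

**$\ell^p$ with $1\le p<2$.** For real $u,v$,

$$\tfrac12(|u+v|^p+|u-v|^p)\le(u^2+v^2)^{p/2}\le|u|^p+|v|^p.$$

By symmetry of $w$, it follows that $\mathbf E\|re+w\|_p\le(r^p+C)^{1/p}$. For a coordinate vector $e$, Jensen's inequality gives the lower bound $(r^p+c)^{1/p}$. Hence $b(r)\asymp(1+r)^{1-p}$, $R\asymp\varepsilon^{-1/p}$ and $J\asymp\varepsilon R^2\asymp\varepsilon^{-(2-p)/p}$.

**Corners.** If $N$ has distinct subgradients $v,v'$ at a unit vector $e$, then

$$b_e(r)\ge\mathbf E\max\{\langle v,w\rangle,\langle v',w\rangle\}>0$$

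for all $r$. Hence $b\asymp1$ and $R\asymp J\asymp\varepsilon R^2\asymp1/\varepsilon$.

In the last two cases $rb(r)$ is unbounded, so $D=\infty$. Theorem 2 gives the stated orders, since $T_\star(\varepsilon,1)\ge T_\star(\varepsilon,R/20)$ for small $\varepsilon$.
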